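\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}\newcommand{\cE}{\mathcal E}\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}
\newcommand{\KL}{\operatorname{KL}}\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{DualGap}}\newcommand{\ALGO}{\textsc{TreeLD}}

\title{Tree-Aggregated Langevin Algorithm for Communication-Efficient\\
Stochastic Convex and Convex-Concave Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
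\maketitle

\begin{abstract}
Suppose $M$ workers each draw $T$ stochastic gradients of a function on $\R^d$. Reaching the error
$\sigma D/\sqrt{MT}$ of the pooled sample takes polynomially many rounds in general, and known methods
send about $d$ bits per worker in each of them. We show that these two costs need not multiply.
Our algorithm, \ALGO, has three properties.
(i) It attains linear speed-up, up to logarithmic factors, on smooth and nonsmooth convex problems and on
convex-concave problems with Lipschitz coupling, even with heterogeneous workers.
(ii) For homogeneous convex minimization over $R$ rounds, all workers together send
$\tilde O(d(M+\sqrt R)+MR)$ bits. When $d\ge R$ and $M\ge\sqrt R$, this is $\tilde O(d)$ bits per worker
\emph{for the whole run}, which is optimal. For convex-concave problems the cost grows with the coupling
between the two players.
(iii) It solves differentially private stochastic convex optimization with nonsmooth losses at the optimal
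rate, up to logarithmic factors, with one gradient evaluation per record in every dimension.
\end{abstract}

\section{Introduction}

Large learning problems are often solved by workers that sample gradients and report to a server.
We study
\begin{equation}\label{eq:problem}
\min_{x}\max_{y}\ \Big\{F(x,y)=\frac1M\sum_{m=1}^M\E_{\xi}\,f_m(x,y,\xi)\Big\},
\end{equation}
where $F$ is convex in $x$, concave in $y$ and possibly nonsmooth, and $z=(x,y)\in\R^d$.
Convex minimization is the case in which $y$ is absent. If each worker takes $T$ gradient steps with
noise variance $\sigma^2$ and a solution has norm at most $D$, the best possible error is of order
$\sigma D/\sqrt{MT}$. Attaining it is called \emph{linear speed-up}.

Liao, Shen, Duan, Kolar and Tao \cite{liao} sought a method for \eqref{eq:problem} that has linear speed-up,
communicates little, and does not need the problem's constants. Their method averages local extragradient
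iterates periodically. Its bounds keep a term that does not improve with $M$ and that dominates when the
noise is persistent. \textbf{Three obstacles} stand in the way of a full speed-up with little communication.

First, rounds cannot be saved. Already for $L$-smooth minimization, reaching an error $\eps$ well below that
of a single worker takes about $\sqrt{LD^2/\eps}$ rounds, whatever is done locally \cite{wbss}.

Second, compressing a round costs accuracy. If each gradient is quantized on its own to $b<d$ bits, its
variance grows by a factor of about $d/b$ \cite{qsgd,ratq}. This uses up the speed-up.

Third, correcting the compression error later does not solve the problem. Under error feedback \cite{ef},
gradients are evaluated at points displaced by the outstanding error. Curvature and kinks turn this
displacement into bias, so existing analyses need it to be small.

Together these suggest that the cost of linear speed-up is the number of rounds times $d$ bits per worker.
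The lower bound that follows from distributed mean estimation \cite{bgmnw,bho} is only $d$ bits per worker.

\begin{center}\emph{How many bits must a worker send for its samples to count in full?}\end{center}

For convex minimization in high dimension with many workers, we prove that the lower bound is the truth up to
logarithmic factors. The paper makes three contributions.

\medskip\noindent\textbf{An optimizer that tolerates very coarse messages.}
Workers send sums of gradients over dyadic time intervals, with Gaussian noise so large that most messages
carry little information. The server uses this noise as the thermal noise of a Langevin dynamics that
conserves total momentum. The gradient information is then never lost, and the noise creates no bias beyond
that of a small temperature.

\medskip\noindent\textbf{Near-optimal communication for linear speed-up.}
Theorem~\ref{thm:main} bounds the error and the number of bits, and Theorem~\ref{thm:lower} is the matching
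lower bound for minimization. For convex-concave problems with coupling constant $\Lambda$ and many workers,
each worker sends $\tilde O(1+\Lambda D^2/\eps)$ vectors' worth of bits. We do not know whether this dependence
on $\Lambda$ is necessary.

\medskip\noindent\textbf{Private nonsmooth optimization in one pass.}
The noisy sums are those released by the standard tree mechanism of differential privacy. This gives
Theorem~\ref{thm:dp}. Feldman, Koren and Talwar \cite{fkt} obtained the optimal private rate in linear time
for smooth losses. To our knowledge, the nonsmooth case was open in general dimension, even allowing
logarithmic losses.

\section{Related Work}

Table~\ref{tab} compares communication guarantees at linear speed-up. We know of no local-update or
compression method whose worst-case guarantee improves polynomially on its second row for these classes in
high dimension. Appendix~\ref{app:related} gives details and credits the ideas we use.

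\begin{table}[h]\centering\small
\begin{tabular}{|l|c|c|c|}\hline
Method & Nonsmooth convex & Smooth convex & Convex-concave\\\hline\hline
Minibatch \cite{dekel,jnt} & $n_G^2$ & $n_L$ & $n_G^2+n_L+N$\\\hline
Accelerated minibatch \cite{lan,clo} & $n_G^2$ & $\sqrt{n_L}$ & $n_G^2+\sqrt{n_L}+N$ \ (*)\\\hline
\ALGO & $1+n_G/M$ & $1+\sqrt{n_L}/M$ & $N+\sqrt N(n_G+\sqrt{n_L})/M$\\\hline\hline
Lower bound & $1$ & $1$ & $1$\\\hline
\end{tabular}
\caption{Bits sent per worker, in units of $d$ and up to logarithmic factors, to reach
$\eps=\tilde O(\sigma D/\sqrt{MT})$ with homogeneous workers and large $d$. Here $n_G=GD/\eps$,
$n_L=LD^2/\eps$ and $N\approx1+\Lambda D^2/\eps$, with the constants of Section~\ref{sec:assum}.
(*) For bilinear coupling.}\label{tab}
\end{table}

\section{Methodology}

\subsection{Notations and Assumptions}\label{sec:assum}

Norms are Euclidean, and $\tilde O$ hides logarithmic factors. For $w=(\hat x,\hat y)$ and $z=(x,y)$, put
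\[
\Phi_w(z)=F(x,\hat y)-F(\hat x,y),\qquad \gap(w)=\max_{\|z\|\le D}\,[-\Phi_w(z)].
\]
The function $\Phi_w(z)$ is convex in $z$ and concave in $w$, and $\Phi_w(w)=0$.

\begin{assumption}[Bounded Solution]\label{a1}
$F$ is finite and convex-concave on $\R^d$ and has a saddle point $z^\circ$ with $\|z^\circ\|\le D$.
\end{assumption}
\begin{assumption}[Blockwise Regularity]\label{a2}
For all $w,z,z'$, all $g\in\partial\Phi_w(z)$ and all $g'\in\partial\Phi_w(z')$, we have
$\|g-g'\|\le G+L\|z-z'\|$.
\end{assumption}
\begin{assumption}[Coupling]\label{a3}
For all $w,w'$, the function $\Phi_w-\Phi_{w'}$ is $\Lambda\|w-w'\|$-Lipschitz.
\end{assumption}
\begin{assumption}[Oracles]\label{a4}
A call by worker $m$ at $z$ returns a Borel function $g_m(z,\xi)$ of $z$ and a fresh independent sample $\xi$.
Its mean $g_m(z)$ satisfies $\E\|g_m(z,\xi)-g_m(z)\|^2\le\sigma^2$. The average $g(z)=\frac1M\sum_m g_m(z)$ lies in
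$\partial_xF(z)\times\partial_y(-F)(z)$, and $\frac1M\sum_m\|g_m(z)-g(z)\|^2\le\zeta^2$.
\end{assumption}

For Lipschitz functions one can take $L=0$. For $L$-smooth functions one can take $G=0$ and $\Lambda\le L$.
If $F=F_1(x)+\la Ax,y\ra-F_2(y)$, then $\Lambda=\|A\|$. For minimization, $\Lambda=0$ and $\gap$ is the usual
suboptimality. The workers are \emph{homogeneous} if $\zeta=0$.

All parties share random coins. Messages are prefix-free bit strings, and we count the bits sent by the workers.
In our algorithm the server's state is a function of these messages and the coins, so it suffices for the
server to relay the messages.

\subsection{\ALGO{} Algorithm}

For an integer $t\ge1$, let $2^{\ell(t)-1}$ be the largest power of two dividing $t$, and let
\[
I_t=\{t-2^{\ell(t)-1}+1,\dots,t\}.
\]
We call $\ell(t)$ the \emph{level} of round $t$. Intervals of the same level are disjoint.
Fix $\kappa=2^{16}$; we make no attempt to optimize constants.
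Algorithm~\ref{alg:stage} reduces the error on a $\mu$-strongly convex function $U$ by a constant factor.
Algorithm~\ref{alg:main} calls it repeatedly. All Gaussian draws are independent.

\begin{algorithm}[h]
\caption{\textsc{Stage}$(U,w;\mu,p,n,\Delta)$, with $n$ a power of two}\label{alg:stage}
\begin{algorithmic}[1]
\State $h=\kappa\sqrt{p/\mu}/n$, \ $a=\kappa p/n$, \ $\theta=\Delta/(\kappa pd)$, \ $J=1+\log_2n$
\State draw $z_0\sim\cN(w,h^2\theta I)$ and $u_0,\dots,u_J\sim\cN(0,\theta I)$
\For{$t=1,\dots,n$, with $\ell=\ell(t)$}
\State server: $z_t=z_{t-1}+hu_0$
\State worker $m$: form an estimate $g_t^m$ of a subgradient of $U$ at $z_t$, and $S^m_t=\sum_{\tau\in I_t}g^m_\tau$
\State worker $m$: convey a sample $Y^m_t\sim\cN(S_t^m,\,M\theta h^{-2}I)$ to the server \label{l:send}
\State server: set $Y_t=\frac1M\sum_mY^m_t$ and $\omega_\ell=hY_t$; draw $\omega_0,\dots,\omega_{\ell-1}\sim\cN(0,\theta I)$
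\State server: $u_i\gets\omega_i+\frac1{\ell+1}\sum_{j=0}^{\ell}(u_j-\omega_j)$ simultaneously for $i=0,\dots,\ell$ \label{l:mix}
\State server: draw $\eta_t\sim\cN(0,\theta I)$ and set $u_0\gets(u_0+\sqrt{2a+a^2}\,\eta_t)/(1+a)$ \label{l:fric}
\EndFor
\State \textbf{Output}: $\bar z=\frac1n\sum_{t=1}^n z_t$ and $\hat r=Y_n/n$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\ALGO$(\eps,D,\Lambda;K,M,R)$}\label{alg:main}
\begin{algorithmic}[1]
\State $N=1+\lfloor8\Lambda D^2/\eps\rfloor$, \ $\mu=N\eps/D^2$, \ $p=\lceil\log_2R\rceil+2$, \ $c=0$
\State let $n$ be the largest power of two with $2pNn\le R$
\For{epochs $j=1,\dots,N$}
\State $w_1=c$
\For{$k=1,\dots,2p$}
\State $U_k=\Phi_{w_k}+\frac\mu2\|\cdot-c\|^2$, \ $\Delta_k=2^{2p-k}\eps$
\State $(w_{k+1},\hat r)=\textsc{Stage}(U_k,w_k;\mu,p,n,\Delta_k)$
\EndFor
\State $w^{(j)}=w_{2p}$, \ $c\gets w_{2p+1}-\hat r/\mu$
\EndFor
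\State \textbf{Output}: $\bar w=\frac1N\sum_jw^{(j)}$
\end{algorithmic}
\end{algorithm}

\textbf{Oracle calls.}
To estimate a subgradient of $\Phi_{(\hat x,\hat y)}$ at $(x,y)$, a worker takes the $x$-part of a call at
$(x,\hat y)$ and the $y$-part of a call at $(\hat x,y)$. The vector $g_t^m$ is the average of $K$ such estimates
plus $\mu(z_t-c)$. There are at most $R$ rounds, so each worker makes at most $T=KR$ pairs of calls.

\textbf{Short messages.}
With shared coins, a sample from $\cN(S,\nu^2I)$ can be conveyed exactly with $O(1+\|S\|^2/\nu^2)$ expected bits
(Lemma~\ref{lem:code}). The noise in Line~\ref{l:send} is the same at all levels, while the sampling variance of
$S_t^m$ is proportional to $|I_t|$. Hence the many short intervals of a low level together cost about as much
as the single interval of the top level.

\textbf{Use of the noise.}
Line~\ref{l:mix} redraws $u_0,\dots,u_\ell$ while keeping their sum, with the received message in place of one of
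the Gaussian vectors. This is the only way in which gradients enter the dynamics.

\textbf{Dependence on $(G,L,\sigma,\zeta)$.}
The algorithm uses none of these constants and is the same for smooth and nonsmooth problems.
It needs $D$, a bound on $\Lambda$, and an attainable target $\eps$.

\subsection{Convergence Results}

The proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Error and Communication]\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumptions \ref{a1}--\ref{a4} hold, let $N$ and
$p$ be as in Algorithm~\ref{alg:main}, and suppose that
\begin{equation}\label{eq:cond}
R\ \ge\ Cp^2\Big(1+\frac{\sigma^2D^2}{MK\eps^2}+\frac{G^2D^2}{\eps^2}+\frac{(L+\Lambda)D^2}{\eps}\Big).
\end{equation}
Then $\E[\gap(\bar w)]\le3\eps$, and the expected number of bits sent by all workers together is at most
\begin{equation}\label{eq:bits}
CMR+Cp^4d\,\bigg[N\Big(1+\frac{\sigma^2D^2}{T\eps^2}\Big)
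+\sqrt N\Big(\frac{(G+\sqrt M\zeta)D}{\eps}+\sqrt{\frac{LD^2}{\eps}}\Big)\bigg].
\end{equation}
\end{theorem}

For $R$ above an absolute constant, the smallest $\eps$ allowed by \eqref{eq:cond} gives
\[
\E[\gap(\bar w)]=\tilde O\Big(\frac{\sigma D}{\sqrt{MT}}+\frac{GD}{\sqrt R}+\frac{(L+\Lambda)D^2}{R}\Big).
\]
If $\Lambda=\zeta=0$, then by \eqref{eq:cond} and \eqref{eq:bits} a worker sends on average
\begin{equation}\label{eq:perworker}
O\big(R+d\log^2R+d(\sqrt R/M)\log^3R\big)\quad\text{bits during the whole run.}
\end{equation}

The next theorem is the mean-estimation bound of \cite{bgmnw,bho}, transferred to our setting and to expected
message length.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\eps\le c_0\max\{GD,LD^2\}$.
Consider any randomized protocol in which each worker makes at most $2T$ oracle calls, everyone sees all messages,
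and the output is a function of the messages and the shared coins. Suppose it has $\E[\gap]\le\eps$ on every homogeneous
minimization problem satisfying Assumptions \ref{a1}--\ref{a4}. Then on some such problem it sends at least
$c_0\,d\,\sigma^2D^2/(T\eps^2)$ bits in expectation.
\end{theorem}

An algorithm is \emph{$\rho$-zCDP} \cite{bs} if, for any two data sets that differ in one record and every
$\alpha>1$, the R\'enyi divergence of order $\alpha$ between its output laws is at most $\rho\alpha$.

\begin{theorem}[Private Optimization in One Pass]\label{thm:dp}
Let $f(\cdot,\xi)$ be convex and $G_0$-Lipschitz on $\R^d$ for every $\xi$, and let $F=\E f(\cdot,\xi)$.
Let $\cX\ni0$ be a closed convex subset of the ball of radius $D$ about $0$. For every $\rho>0$ there is a $\rho$-zCDP algorithm
that takes $T\ge2$ i.i.d.\ records, evaluates at most one subgradient per record, and returns $\hat x\in\cX$ with
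\[
\E F(\hat x)-\min_{\cX}F=O\bigg(G_0D\Big(\sqrt{\frac{\log T}{T}}+\frac{\sqrt d\,\log^{3/2}T}{T\sqrt\rho}\Big)\bigg).
\]
Its remaining work is $O(T)$ projections onto $\cX$ and $O(Td)$ arithmetic operations and scalar Gaussian draws.
\end{theorem}

\begin{remark}[Optimality]
Let $\Lambda=\zeta=0$, $d\ge R$ and $M\ge\sqrt R$, and let the noise term dominate in \eqref{eq:cond}. Then
\eqref{eq:perworker} is $O(d\log^3R)$, while Theorem~\ref{thm:lower} gives $\Omega(d/\log^2R)$ bits per worker.
The rate in Theorem~\ref{thm:dp} is optimal up to logarithmic factors \cite{bftt}.
\end{remark}

\begin{remark}[Baseline: minibatching]
For smooth minimization with $\sigma=LD$, accelerated minibatch SGD sends about $dM(MT)^{1/4}$ bits in total.
For $M\le T$ and $d\ge\sqrt{MT}$, \ALGO{} sends $\tilde O(dM+d(MT)^{1/4})$.
For nonsmooth minimization with $\sigma=G\sqrt M$ and large $d$, minibatch SGD sends about $dT$ bits per worker,
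and \ALGO{} sends $\tilde O(d+d\sqrt T/M)$. This is consistent with \cite{wbss}, since we shorten the messages
and do not reduce the number of rounds.
\end{remark}

\begin{remark}[Constraints]
Let $\cX\times\cY$ be a compact convex subset of the ball of radius $D$. Suppose $F(\cdot,y)$ is $G_0$-Lipschitz on the
whole space for $y\in\cY$, and likewise $F(x,\cdot)$ for $x\in\cX$. Add $G_0\dist(x,\cX)-G_0\dist(y,\cY)$ to $F$.
This raises $G$ by at most $3G_0$ and changes no other constant. A constrained saddle point becomes an unconstrained one.
The projection of $\bar w$ onto $\cX\times\cY$ has constrained duality gap at most $\gap(\bar w)$.
\end{remark}

\paragraph{Proof Sketch of Theorem \ref{thm:main}.}
Subtract from each $u_i$ the exact gradient sum stored at level $i$, scaled by $h$. The server cannot compute the
resulting vectors $v_i$, but they follow a simple Markov chain. The point $z$ moves with velocity $v_0$, and the averaged
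stochastic gradient acts on $v_0$ with no compression error. Then some of the velocities are redrawn from a Gaussian
law conditioned on their sum.

The redrawing preserves the Gibbs measure $\pi\propto\exp(-[U(z)+\frac12\sum_i\|v_i\|^2]/\theta)$. So it cannot increase
relative entropy with respect to $\pi$, although it changes $v_0$ completely in every round. The weak friction in
Line~\ref{l:fric} then forces $\|v_0\|$ to be small on average. The redrawing also preserves $P=\sum_iv_i$. Tracking
$\la z-z^*,P\ra$, where $z^*$ minimizes $U$, shows that the average of $\la\nabla U(z),z-z^*\ra$ is about the average of
$\la v_0,P\ra$, which is small. A proximal outer loop handles the coupling.

\section{Additional Discussions}

The optimal bound is proved only for minimization and for coupling $\Lambda=\tilde O(\eps/D^2)$. When $G=0$ and
$\Lambda$ is comparable to $L$, Theorem~\ref{thm:main} matches minibatch extragradient in the homogeneous case and does not improve on it.
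It does not cover nonsmooth coupling. We have no lower bound for the terms of \eqref{eq:bits} that involve
$G$, $L$ or $\zeta$, or for the term $MR$.

We bound what workers send, and each worker still receives the relayed messages. For smooth minimization we use
$\tilde O(LD^2/\eps)$ rounds, more than accelerated methods do. We do not bound the running time of the encoder in
Lemma~\ref{lem:code}. Theorem~\ref{thm:dp} does not use that encoder. Our constants are large, and we report no experiments.

\section{Conclusion}

For homogeneous convex minimization in high dimension with many workers, linear speed-up costs
$\tilde\Theta(d)$ bits per worker, as much as estimating a mean. The same algorithm gives one-pass private
optimization without smoothness. The main open question is whether the factor $1+\Lambda D^2/\eps$ can be removed for
convex-concave problems.

\appendix
\section{Related Works}\label{app:related}

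\textbf{Rounds.}
Woodworth et al.\ \cite{wbss} determined the min-max error of smooth convex optimization with intermittent communication,
up to logarithmic factors. Related results for variational inequalities appear in \cite{nddg,dng}, and for distributed saddle problems under a
gradient-span assumption in \cite{lrs}. Fewer rounds suffice for quadratic or affine problems \cite{wbss,dng}, for smooth
sample losses that can be queried repeatedly \cite{wws}, and for nonsmooth problems in moderate dimension \cite{resque}.
We use none of these properties.

\textbf{Bits.}
Quantization and error feedback are analyzed in \cite{qsgd,ratq,ef}. Lower bounds of order $Md$, up to logarithmic factors,
are proved in \cite{bgmnw,bho,ka}. Tyurin \cite{tyurin} studies bandwidth limits for protocols that send selected coordinates.
Exact simulation of a noisy channel at a cost close to a relative entropy is due to Harsha et al.\ \cite{hjmr}.
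We use the construction of Li and El Gamal \cite{leg}.

\textbf{Privacy.}
The optimal rate is from \cite{bftt}. For nonsmooth losses and constant privacy parameters, the best gradient count we know is
$\tilde O(T+\min\{T^{4/3},(Td)^{2/3}\})$ \cite{resque}, which improved on \cite{kll}. It is nearly linear only for
$d\lesssim\sqrt T$. Noisy dyadic sums come from \cite{dnpr,css} and are used for optimization in \cite{ftrl}.
Menart and Nikolov \cite{mn} state dimension-dependent lower bounds on gradient calls for a model in which each private or
bit-limited message concerns one minibatch. One of our messages sums gradients taken at many points in many rounds.
We have not worked out the exact relation between the two models.

\textbf{Techniques.}
Thermostats that conserve momentum are standard in particle simulation \cite{ew,lowe}. Combining entropy with a
position-velocity cross term is the idea of hypocoercivity \cite{villani}. Our outer loop is an inexact proximal extragradient
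scheme in the manner of \cite{ss}. What we believe is new is that the noise of the dyadic sums can serve exactly as the
noise of such a thermostat (Lemma~\ref{lem:hidden}), together with the resulting guarantee (Lemma~\ref{lem:stage}).

\section{Proof of Theorems}\label{app:proofs}

Within a stage, write $g_t=\frac1M\sum_mg^m_t$ and $S_t=\sum_{\tau\in I_t}g_\tau$. Conditionally on the earlier rounds and
on all $g_t^m$, the vector $h(Y_t-S_t)$ has law $\cN(0,\theta I)$.

Define auxiliary vectors $B_0,\dots,B_J$, initially zero. In round $t$, set $B_{\ell(t)}=S_t$ and set $B_i=0$ for $i<\ell(t)$.
Put $v_i=u_i-hB_i$. Since $B_0=0$, we have $v_0=u_0$ at the end of every round.

\begin{lemma}[Hidden velocities]\label{lem:hidden}
In round $t$, with $\ell=\ell(t)$, the state $(z,v_0,\dots,v_J)$ undergoes the following steps in order.
\begin{enumerate}
\item[(D)] $z_t=z_{t-1}+hv_0$, followed by $v_0\gets v_0-hg_t$.
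\item[(M)] $v_i\gets\omega_i'+\frac1{\ell+1}\sum_{j\le\ell}(v_j-\omega'_j)$ for $i\le\ell$, where
$\omega'_0,\dots,\omega'_\ell$ are i.i.d.\ $\cN(0,\theta I)$ and independent of the current state.
\item[(F)] $v_0\gets(v_0+\sqrt{2a+a^2}\,\eta_t)/(1+a)$.
\end{enumerate}
Step (M) leaves $\sum_iv_i$ unchanged and preserves the law $\cN(0,\theta I)^{\otimes(J+1)}$.
\end{lemma}

\begin{proof}
The $B_i$ behave like a binary counter. Just before round $t$ we have $B_\ell=0$, and $B_1,\dots,B_{\ell-1}$ are sums of
$g_\tau$ over intervals that partition $I_t\setminus\{t\}$. Hence after (D),
$\sum_{j\le\ell}v_j=\sum_{j\le\ell}u_j-hS_t$.

Let $\omega_i'=\omega_i$ for $i<\ell$, and let $\omega'_\ell=\omega_\ell-hS_t=h(Y_t-S_t)$. These have the stated law, and
$\sum_{j\le\ell}(u_j-\omega_j)=\sum_{j\le\ell}(v_j-\omega_j')$. Subtracting the new $hB_i$ from both sides of
Line~\ref{l:mix} gives (M). Line~\ref{l:fric} is (F).

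Step (M) keeps the mean of $v_0,\dots,v_\ell$ and replaces the deviations from the mean by those of a fresh Gaussian sample.
The mean and the deviations of a Gaussian sample are independent, which proves the last claim.
\end{proof}

\begin{lemma}[One-stage analysis]\label{lem:stage}
Let $U:\R^d\to\R$ be $\mu$-strongly convex with minimizer $z^*$. Suppose any two subgradients at $z$ and $z'$ differ by at most
$G+\bar L\|z-z'\|$, where $\bar L\ge\mu$. Suppose $g_t$ is a Borel function of $z_t$ and a fresh sample $\xi_t$, with conditional mean
$\nabla U(z_t)\in\partial U(z_t)$ and conditional variance at most $s^2$. Assume $J+1\le p$ and
\begin{equation}\label{eq:n}
n\ge16\kappa^2p\,\frac{s^2+G^2+\bar L\Delta}{\mu\Delta}.
\end{equation}
Define
\[
\cE=U(w)-U(z^*)+\Delta,\qquad A=\frac1n\sum_{t=1}^n\la\nabla U(z_t),z_t-z^*\ra,\qquad r=\frac1n\sum_{t=1}^n\nabla U(z_t).
\]
Then:
\begin{enumerate}
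\item[(a)] $\frac\mu2\|\bar z-z^*\|^2\le U(\bar z)-U(z^*)\le A$, and $\E A\le\cE/16$;
\item[(b)] $\E U(z_t)-U(z^*)\le3\cE$ for all $t$, and $\E\|\sum_{t\in I}g_t\|^2\le\mu n^2\cE/32$ for every interval $I\subseteq\{1,\dots,n\}$;
\item[(c)] $\E\|\hat r\|^2\le\mu\cE/16$, \ $\E[\hat r-r]=0$, \ and $\E\|\hat r-r\|^2\le\mu\Delta/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $U(z^*)=0$ and put $\delta=U(w)$. Condition \eqref{eq:n} implies $a\le1$ and is equivalent to
\begin{equation}\label{eq:h}
nh^2(s^2+G^2+\bar L\Delta)\le\Delta/16 .
\end{equation}
Subgradients grow at most linearly, so all vectors below have finite second moments. Let
\[
\pi\propto\exp\Big(-\frac1\theta\Big[U(z)+\frac12\sum_{i=0}^J\|v_i\|^2\Big]\Big),
\]
and call the bracket the \emph{energy}. Let $\cH=\theta\KL(\text{law of the state}\,\|\,\pi)\ge0$. Up to an additive constant, $\cH$ is
the expected energy minus $\theta$ times the differential entropy. Let $\cH_t$, $V_t$ and $P_t$ be the values of $\cH$, $v_0$ and
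$\sum_iv_i$ at the end of round $t$, with $t=0$ for the initial state.

\textbf{Step 1.} Show that
\begin{equation}\label{eq:diss}
\cH_t\le\cH_{t-1}+\tfrac12h^2\E\|g_t\|^2-a\big(\tfrac14\E\|V_t\|^2-\tfrac12\theta d\big)_+ .
\end{equation}
For fixed $\xi_t$, step (D) is a composition of two shears. It is therefore a measurable bijection that preserves Lebesgue measure, and it
preserves entropy. The sample $\xi_t$ is independent of the state, so averaging over it can only increase entropy.
The expected energy changes by
\[
\E\big[U(z_t)-U(z_{t-1})-\la\nabla U(z_t),hV_{t-1}\ra+\tfrac12h^2\|g_t\|^2\big]\le\tfrac12h^2\E\|g_t\|^2,
\]
by convexity and $hV_{t-1}=z_t-z_{t-1}$.

Step (M) is a Markov kernel that preserves $\pi$, so it does not increase $\cH$.

Step (F) changes only $v_0$. Let $k^-$ and $k^+$ be the expected relative entropy, with respect to $\cN(0,\theta I)$, of the law of $v_0$ given
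the other coordinates, before and after (F). Lemma~\ref{lem:entropy}(iii) gives $k^-\ge(1+a)^2k^+$. By the chain rule, $\cH$ drops by
$\theta(k^--k^+)\ge a\theta k^+$. Convexity of relative entropy and Lemma~\ref{lem:entropy}(i) give
$\theta k^+\ge(\frac14\E\|V_t\|^2-\frac12\theta d)_+$. This proves \eqref{eq:diss}.

\textbf{Step 2.} Show that $H:=\cH_0+\frac12h^2\sum_{t=1}^n\E\|g_t\|^2\le\frac43(\delta+\Delta/8)$.

Lemma~\ref{lem:grad} gives
\[
\E U(z_0)\le\delta+Gh\sqrt{\theta d}+\tfrac12\bar Lh^2\theta d\le\delta+\tfrac12\theta d+\tfrac12h^2(G^2+\bar L\Delta).
\]
The initial velocities have exactly their law under $\pi$. The entropy of $z_0$ is $\frac d2\ln(2\pi e\,h^2\theta)$, and
$\int e^{-U/\theta}\le(2\pi\theta/\mu)^{d/2}$. (In these two expressions $\pi$ is the number.) Therefore
\[
\cH_0\le\E U(z_0)-\frac{\theta d}2+\frac{\theta d}{2}\ln\frac1{\mu h^2}\le\delta+\frac\Delta{32}+\frac\Delta\kappa,
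\]
where we used \eqref{eq:h}, $\mu h^2\ge n^{-2}$ and $\ln n\le p$.

By \eqref{eq:diss}, $\cH_t\le H$ for all $t$. So $\E U(z_t)\le2H+2\theta d$ by Lemma~\ref{lem:entropy}(ii). By Lemma~\ref{lem:grad},
\[
\E\|g_t\|^2\le s^2+2G^2+8\bar L(H+\theta d)\le2(s^2+G^2+\bar L\Delta)+8\bar LH .
\]
With \eqref{eq:h} this gives $H\le\cH_0+\Delta/16+H/4$. Since $H$ is finite, the claim follows.

\textbf{Step 3.} Bound the moments. Under $\pi$, the sum $\sum_iv_i$ has law $\cN(0,(J+1)\theta I)$.
Lemma~\ref{lem:entropy}(i),(ii), strong convexity and Step 2 give, for $0\le t\le n$,
\begin{equation}\label{eq:mom}
\E U(z_t)\le3\cE,\qquad\E\|z_t-z^*\|^2\le6\cE/\mu,\qquad\E\|P_t\|^2\le p(4H+2\theta d)\le6p\cE .
\end{equation}
Sum \eqref{eq:diss} over $t$, and use $\cH_n\ge0$ and $\E\|V_0\|^2=\theta d$. This gives
\begin{equation}\label{eq:vel}
\frac1n\sum_{t=0}^n\E\|V_t\|^2\le\frac{4H}{an}+3\theta d=\frac{4H+3\Delta}{\kappa p}\le\frac{6\cE}{\kappa p}.
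\end{equation}

\textbf{Step 4.} Show (a). Its first two inequalities follow from strong convexity and Jensen's inequality.
Step (M) conserves $\sum_iv_i$, and (F) adds $-aV_t+\sqrt{2a+a^2}\,\eta_t$ to it. Hence
\begin{equation}\label{eq:P}
P_t=P_{t-1}-hg_t-aV_t+\sqrt{2a+a^2}\,\eta_t .
\end{equation}
Let $W_t=\E\la z_t-z^*,P_t\ra$, so $W_0=0$. Since $\eta_t$ is independent of $z_t$,
\[
W_t-W_{t-1}=h\,\E\la V_{t-1},P_{t-1}\ra-h\,\E\la z_t-z^*,\nabla U(z_t)\ra-a\,\E\la z_t-z^*,V_t\ra .
\]
Sum over $t$ and divide by $nh=\kappa\sqrt{p/\mu}$. Using $a/h=\sqrt{p\mu}$, Cauchy--Schwarz, \eqref{eq:mom} and \eqref{eq:vel},
\begin{align*}
\E A&\le\frac{|W_n|}{nh}+\frac1n\sum_{t=1}^n\E\|V_{t-1}\|\|P_{t-1}\|+\frac{\sqrt{p\mu}}n\sum_{t=1}^n\E\|z_t-z^*\|\|V_t\|\\
&\le\frac{6\cE}\kappa+\frac{6\cE}{\sqrt\kappa}+\frac{6\cE}{\sqrt\kappa}\le\frac{\cE}{16}.
\end{align*}

\textbf{Step 5.} Show (b) and (c). The first part of (b) is in \eqref{eq:mom}. Sum \eqref{eq:P} over $I$ and apply the triangle inequality in $L^2$:
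\[
\Big\|h\sum_{t\in I}g_t\Big\|_{L^2}\le2\sqrt{6p\cE}+an\sqrt{\frac{6\cE}{\kappa p}}+\sqrt{3an\theta d}\le(3+\sqrt\kappa)\sqrt{6p\cE}.
\]
So $\E\|\sum_{t\in I}g_t\|^2\le12\kappa p\cE/h^2=12\mu n^2\cE/\kappa$, which completes (b).

Since $I_n=\{1,\dots,n\}$, the vector $\hat r$ is $\frac1n\sum_tg_t$ plus independent centered noise with second moment
$\theta d/(nh)^2=\mu\Delta/(\kappa^3p^2)$. Also $\frac1n\sum_tg_t-r$ is an average of martingale differences, with second moment at most
$s^2/n\le\mu\Delta/\kappa^2$ by \eqref{eq:n}. Together with (b), this gives (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\textbf{Step 1.} Show that Lemma~\ref{lem:stage} applies to every stage, conditionally on the past.
Take $\bar L=L+\mu$ and $s^2=2\sigma^2/(MK)$. We have $\mu=N\eps/D^2$, $\Delta_k\ge\eps$ and $R/(4pN)\le n\le R$.
So $J+1\le p$, and \eqref{eq:n} holds as soon as
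\[
R\ge64\kappa^2p^2\big((s^2+G^2)D^2/\eps^2+LD^2/\eps+N\big).
\]
This follows from \eqref{eq:cond} for large $C$.

\textbf{Step 2.} Fix an epoch and let $\delta_k=U_k(w_k)-\min U_k$. Show that $\E\delta_k\le\Delta_k$ implies $\E\delta_{k+1}\le\Delta_k/2$.

Let $z^*$ minimize $U_k$ and let $e=U_k(w_{k+1})-U_k(z^*)$. Lemma~\ref{lem:stage}(a) gives $\E e\le\Delta_k/8$.
By Assumption~\ref{a3}, $U_{k+1}-U_k$ is $b$-Lipschitz with $b=\Lambda\|w_{k+1}-w_k\|$. So for every $z$,
\[
U_{k+1}(w_{k+1})-U_{k+1}(z)\le e-\tfrac\mu2\|z-z^*\|^2+b\|z-z^*\|+b\sqrt{2e/\mu}\le2e+b^2/\mu .
\]
Strong convexity gives $\|w_{k+1}-w_k\|^2\le4(e+\delta_k)/\mu$, and $\mu\ge8\Lambda$. Thus $\delta_{k+1}\le2e+(e+\delta_k)/16$,
which has expectation at most $\Delta_k/2$.

\textbf{Step 3.} Analyze an epoch in which $\E\delta_1\le\Delta_1$. Consider its last stage. Write $w=w_{2p}$, $U=U_{2p}$ and
$\delta=\delta_{2p}$, and use the notation of Lemma~\ref{lem:stage}. By Step 2, $\E\delta\le\eps$ and $\E\cE\le2\eps$.
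Since $U(w)\ge0$, we have $U(z^*)\ge-\delta$. Averaging the strong convexity inequalities at $z_1,\dots,z_n$ gives, for all $z$,
\[
\Phi_w(z)+\tfrac\mu2\|z-c\|^2=U(z)\ge-\delta-A+\la r,z-z^*\ra+\tfrac\mu2\|z-\bar z\|^2 .
\]
The next center $c^+=\bar z-\hat r/\mu$ satisfies
$\frac\mu2\|z-\bar z\|^2+\la\hat r,z-\bar z\ra=\frac\mu2\|z-c^+\|^2-\frac1{2\mu}\|\hat r\|^2$.
Moreover $\la\hat r,z^*-\bar z\ra\le\frac1{2\mu}\|\hat r\|^2+A$ by Lemma~\ref{lem:stage}(a). Therefore, for all $z$,
\begin{equation}\label{eq:epoch}
-\Phi_w(z)\le\tfrac\mu2\big(\|z-c\|^2-\|z-c^+\|^2\big)+\la\hat r-r,z-z^*\ra+\big[\delta+2A+\|\hat r\|^2/\mu\big].
\end{equation}
By Lemma~\ref{lem:stage}, the last bracket has expectation at most $\frac32\eps$. Given the start of the stage, $z^*$ is fixed and
$\hat r-r$ has mean zero.

\textbf{Step 4.} Show $\E[\gap(\bar w)]\le3\eps$.
We prove by induction that epoch $j$ starts with $\E\|c-z^\circ\|^2\le D^2+3(j-1)D^2/N\le4D^2$ and satisfies $\E\delta_1\le\Delta_1$.
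The distance bound holds for $j=1$. Assume it for $j$.

Since $0\in\partial\Phi_{z^\circ}(z^\circ)$, Assumptions \ref{a2} and \ref{a3} give
$\Phi_c(z)\ge-(G+(L+\Lambda)\|c-z^\circ\|)\|z-c\|$ for all $z$. Hence, by \eqref{eq:cond} and $\mu\ge\eps/D^2$,
\[
\E\delta_1\le\frac{G^2+4(L+\Lambda)^2D^2}{\mu}\le5R^2\eps\le\Delta_1 .
\]
So Step 3 applies. Take $z=z^\circ$ in \eqref{eq:epoch}. The left side is nonnegative, so $\E\|c-z^\circ\|^2$ grows by at most
$3\eps/\mu=3D^2/N$. This completes the induction.

Now average \eqref{eq:epoch} over the epochs, use concavity of $\Phi_w(z)$ in $w$, and maximize over $\|z\|\le D$.
The vectors $\hat r-r$ of different epochs are orthogonal in $L^2$. Therefore
\[
\E[\gap(\bar w)]\le\frac{\mu D^2}{2N}+D\sqrt{\frac{\mu\eps}{16N}}+\frac32\eps=\frac94\eps .
\]

\textbf{Step 5.} Show \eqref{eq:bits}. Fix a stage with parameter $\Delta$. By Steps 2 and 4, $\E\cE\le2\Delta$.
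The workers use Lemma~\ref{lem:code} with fresh coins for each message and with $\nu^2=M\theta/h^2$, so that
\[
d\nu^2=M\mu\Delta n^2/(\kappa^3p^2).
\]
Write $S^m_t=S'+S''+S'''$. Here $S'=\sum_{\tau\in I_t}\nabla U(z_\tau)$, the term $S''$ sums worker $m$'s sampling errors, and
$S'''$ sums the differences between its conditional mean gradient and $\nabla U(z_\tau)$. The function $\varphi$ of
Lemma~\ref{lem:code} is nondecreasing and subadditive. So, given $S_t^m$, the message has expected length
\[
O\bigg(1+d\Big[\frac{\|S'\|^2+\|S''\|^2}{d\nu^2}+\frac{\|S'''\|}{\sqrt{d\nu^2}}\Big]\bigg).
\]
By Assumption~\ref{a4}, $\E\|S''\|^2\le2|I_t|\sigma^2/K$, and the average of $\|S'''\|$ over the workers is at most $\sqrt2\,|I_t|\zeta$.

We bound $S'$ in two ways. Lemma~\ref{lem:stage}(b) and \eqref{eq:n} give $\E\|S'\|^2\le2\E\|S_t\|^2+2ns^2\le\mu n^2\Delta$.
Lemma~\ref{lem:stage}(b) and Lemma~\ref{lem:grad} give $\E\|S'\|^2\le24|I_t|^2(G^2+\bar L\Delta)$.
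The geometric mean of these bounds yields
\[
\E\|S'\|^2\le5|I_t|\,n\sqrt{\mu\Delta(G^2+\bar L\Delta)} .
\]
Since $\sum_t|I_t|\le pn$, the expected cost of the stage over all workers is
\[
O\bigg(Mn+dp^3\Big[\frac{\sigma^2}{Kn\mu\Delta}+\frac{G+\sqrt M\zeta}{\sqrt{\mu\Delta}}+\sqrt{\frac L\mu}+1\Big]\bigg).
\]
Sum over the $2pN$ stages, using $\Delta_k\ge\eps$, $\sum_k1/\Delta_k\le2/\eps$, $n\ge R/(4pN)$ and $\mu=N\eps/D^2$.
The result is \eqref{eq:bits}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We follow the Fisher information argument of \cite{bho}. Let $\lambda=16\pi^2\eps/D$ and $\beta=\lambda/(2\sqrt d)$.
For $b\in[-\beta,\beta]^d$, let
\[
F_b(x)=\lambda\sqrt{D^2+\|x\|^2}-\la b,x\ra ,
\]
with additive oracle noise $\cN(0,\sigma^2I/d)$. The minimizer has norm at most $D$. Gradients at $x$ and $x'$ differ by at most
$\min\{2\lambda,\lambda\|x-x'\|/D\}$. So the assumptions hold if $c_0$ is small.

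From the output $\hat x$ form $\hat b=\lambda\hat x/\sqrt{D^2+\|\hat x\|^2}$. By smoothness,
\[
\E\|\hat b-b\|^2=\E\|\nabla F_b(\hat x)\|^2\le2\lambda\eps/D=\lambda^2/(8\pi^2).
\]
Let $\mathcal I(b)$ be the Fisher information matrix of the transcript $\Pi$ and the shared coins. The van Trees inequality \cite{gl}, with the
product squared-cosine prior on the cube, states that
$\sup_b\E\|\hat b-b\|^2\ge d^2/(\sup_b\operatorname{tr}\mathcal I(b)+d\pi^2/\beta^2)$.
Hence $\sup_b\operatorname{tr}\mathcal I(b)\ge4\pi^2d^2/\lambda^2$.

Fix $b$ and the shared coins. Worker $m$'s oracle answers amount to $2T$ independent draws from $\cN(b,\sigma^2I/d)$. Their score is
$\sqrt{2Td}\,Z_m/\sigma$, where the $Z_m$ are independent standard Gaussian vectors. Each message depends only on its sender's data and
on earlier messages, so the $Z_m$ are also independent given $\Pi$. Cross terms therefore vanish, and
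\[
\E\Big\|\sum_m\E[Z_m\mid\Pi]\Big\|^2=\sum_m\E\big\|\E[Z_m\mid\Pi]\big\|^2\le2\sum_mI(Z_m;\Pi)\le2\,\mathrm{Ent}(\Pi).
\]
The first inequality holds because a law with mean $u$ has relative entropy at least $\|u\|^2/2$ with respect to $\cN(0,I)$.
The second uses independence. The Shannon entropy $\mathrm{Ent}(\Pi)$ is at most $\ln2$ times the expected number of bits. So
$\operatorname{tr}\mathcal I(b)\le4Td\sigma^{-2}\,\E[\text{bits}]$. Comparing the two bounds on $\mathcal I$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dp}}

\begin{proof}
If $T$ is below an absolute constant, output $0$. Otherwise, for a large absolute constant $C_1$, let
\[
p=\lceil\log_2T\rceil+2,\qquad\eps=C_1G_0D\Big(\sqrt{\frac pT}+\frac{p^{3/2}\sqrt d}{T\sqrt\rho}\Big),\qquad\mu=\frac{\eps}{D^2},
\]
and let $U=F+G_0\dist(\cdot,\cX)+\frac\mu2\|\cdot\|^2$. Starting from $0$, run stages $k=1,\dots,p$ on $U$ with $M=1$, each from the
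output $\bar z$ of the previous one. Each round uses one new record, and the noise in Line~\ref{l:send} is drawn privately.
Stage $k$ has $\Delta_k=2^{p-k}\eps$. Its length $n_k$ is the least power of two with
\[
n_k\ge16\kappa^2p\Big(1+\frac{17G_0^2}{\mu\Delta_k}\Big)\qquad\text{and}\qquad n_k^2\ge\frac{2\kappa^3p^3G_0^2d}{\rho\mu\Delta_k}.
\]
Output the projection $\hat x$ of the last $\bar z$ onto $\cX$.

\textbf{Step 1.} Count the records. Summing geometric series gives
\[
\sum_kn_k=O\Big(p^2+\frac{pG_0^2D^2}{\eps^2}+\frac{p^{3/2}G_0D\sqrt d}{\eps\sqrt\rho}\Big),
\]
which is at most $T$ for large $C_1$ and $T$. Round $t$ takes $O(\ell(t))$ vector operations, and $\sum_{t\le n}\ell(t)\le2n$.
This gives the bound on work.

\textbf{Step 2.} Bound the error. Lemma~\ref{lem:stage} applies with $G=4G_0$, $\bar L=\mu$ and $s=G_0$.
Initially $U(0)-\min U\le2G_0^2/\mu\le T\eps\le\Delta_1$. By Lemma~\ref{lem:stage}(a) and induction, the expected suboptimality after stage $k$ is at most
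$\Delta_k/8$. Since $F(\hat x)\le U(\bar z)$ and $\min U\le\min_\cX F+\eps/2$, we get $\E F(\hat x)-\min_\cX F\le\eps$.

\textbf{Step 3.} Prove privacy. Fix two data sets that differ in one record, used in round $\tau$ of stage $k$. Condition on the server's
Gaussian draws, which do not depend on the data. The query points and the output are then functions of the released vectors $Y_t$.
Given the earlier releases, $Y_t$ has the same law under both data sets unless it belongs to stage $k$ and $\tau\in I_t$. There are at most $p$ such
releases, at fixed positions. Each is Gaussian with covariance $\theta h^{-2}I$, and its mean changes by at most $2G_0$. Its R\'enyi divergence of
order $\alpha$ is thus at most $2\alpha G_0^2h^2/\theta$. Bounds that hold for every history add under adaptive composition \cite{bs}. The total is at most
\[
\frac{2\alpha pG_0^2h^2}{\theta}=\frac{2\alpha\kappa^3p^3G_0^2d}{\mu\Delta_kn_k^2}\le\alpha\rho .\qedhere
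\]
\end{proof}

\section{Helper Lemmas}

\begin{lemma}\label{lem:entropy}
Let $X\in\R^d$ have law $q$, let $\theta>0$, and let $\gamma=\cN(0,\theta I)$.
\begin{enumerate}
\item[(i)] $\E\|X\|^2\le4\theta\KL(q\|\gamma)+2\theta d$.
\item[(ii)] If $U$ is strongly convex with minimum $0$ and $\pi_U\propto e^{-U/\theta}$, then $\E U(X)\le2\theta\KL(q\|\pi_U)+2\theta d$.
\item[(iii)] Let $0<\beta<1$, and let $q'$ be the law of $\beta X+\sqrt{1-\beta^2}\,\eta$ with $\eta\sim\gamma$ independent of $X$.
Then $\KL(q'\|\gamma)\le\beta^2\KL(q\|\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the Donsker--Varadhan inequality $\E_q\psi\le\KL(q\|q_0)+\ln\E_{q_0}e^\psi$.
For (i), take $\psi=\|\cdot\|^2/(4\theta)$, for which $\E_\gamma e^\psi=2^{d/2}$.
For (ii), take $\psi=U/(2\theta)$. If $z^*$ minimizes $U$, convexity gives $U(z^*+2u)\ge2U(z^*+u)$, and hence
$\int e^{-U/(2\theta)}\le2^d\int e^{-U/\theta}$.
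Part (iii) is the decay of entropy along the Ornstein--Uhlenbeck semigroup, which is equivalent to the Gaussian logarithmic
Sobolev inequality \cite[Chapter 5]{bgl}.
\end{proof}

\begin{lemma}\label{lem:grad}
Let $U$ be as in Lemma~\ref{lem:stage}, with minimum $0$. For $g\in\partial U(z)$ and all $z'$,
\[
U(z')\le U(z)+\la g,z'-z\ra+G\|z'-z\|+\tfrac{\bar L}2\|z'-z\|^2,\qquad\|g\|^2\le2G^2+4\bar LU(z).
\]
\end{lemma}

\begin{proof}
Integrate along the segment from $z$ to $z'$ to get the first inequality. Minimizing its right side over $z'$ and using $U\ge0$ gives
$(\|g\|-G)_+^2\le2\bar LU(z)$, which implies the second.
\end{proof}

\begin{lemma}\label{lem:code}
Fix $\nu>0$ and let $\varphi(q)=\min\{q,\sqrt q\}$. With shared coins, a sender who knows $S\in\R^d$ can send a prefix-free message from
which the receiver obtains an exact sample of $\cN(S,\nu^2I)$. The expected length is $O(1+d\varphi(q))$, where $q=\|S\|^2/(d\nu^2)$.
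\end{lemma}

\begin{proof}
Let $P=\cN(S,\nu^2I)$, $Q=\sum_{j\ge0}2^{-j-1}\cN(0,2^j\nu^2I)$ and $\varrho=dP/dQ$. For every $j\ge0$,
\[
\KL(P\|Q)\le(j+1)\ln2+\tfrac d2\big(j\ln2+(1+q)2^{-j}-1\big).
\]
Take $j=0$ if $q\le1$, and $j=\lceil\log_2(1+q)\rceil$ otherwise. This gives $\KL(P\|Q)=O(1+d\varphi(q))$.

The rest is the construction of \cite{leg}. The shared coins are i.i.d.\ points $Z_1,Z_2,\dots\sim Q$ and the arrival times $T_1<T_2<\cdots$ of a
unit-rate Poisson process. The sender transmits the index $i^*$ that minimizes $T_i/\varrho(Z_i)$, and the receiver outputs $Z_{i^*}$.

The pairs $(Z_i,T_i/\varrho(Z_i))$ form a Poisson process with intensity $P\times\text{Lebesgue}$. So $Z_{i^*}\sim P$, and the minimum value $\tau$ is
an independent standard exponential variable. Given $Z_{i^*}$ and $\tau$, the other points $(Z_i,T_i)$ form a Poisson process with intensity at most
$Q\times\text{Lebesgue}$. The number $i^*-1$ of them with $T_i<\tau\varrho(Z_{i^*})$ thus has mean at most $\tau\varrho(Z_{i^*})$. By Jensen's inequality,
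\[
\E\ln i^*\le\E_P\ln(1+\varrho)=\KL(P\|Q)+\E_P\ln(1+1/\varrho)\le\KL(P\|Q)+\ln2 .
\]
The Elias gamma code writes $i^*$ with at most $1+2\log_2i^*$ bits.
\end{proof}

\end{document}
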